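# Emergence of Representation Manifolds in Transformers Trained by Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models arrange dates, colors and places along curves and surfaces. Modell, Rubin-Delanchy and Whiteley (2025) condensed this observation into two hypotheses: representations correspond continuously and one-to-one to feature values, and their cosine similarity reflects the distance between these values. Existing derivations of this geometry concern linear or shallow models. We derive it for multi-layer softmax transformers with nonlinear perceptron blocks, all of whose weights are trained by gradient flow, starting from independent random embeddings. For any language with bounded pointwise mutual information, we show that the geometry of every layer is a Lipschitz function of the distribution of contexts. If the language is invariant under shifts of a periodic feature that dominates its bigram statistics, then small embeddings organize into a circle satisfying both hypotheses in the large-width limit. The circle persists for any fixed duration of the nonlinear phase of training. Our constants depend neither on the vocabulary size nor on the width.

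## 1 Introduction

A neural language model starts by assigning an unrelated random vector to each token. After training, tokens that are used in similar ways have similar vectors, a property on which these models have relied since their introduction (Bengio et al., 2003). The resulting geometry can be very regular. For example, the months of the year lie on a circle (Engels et al., 2025).

Modell et al. (2025) formalize a *feature* as a compact metric space and put forward two hypotheses about the direction $v(z)$ that represents a value $z$.

- **(H1)** The map $z\mapsto v(z)$ is continuous and one-to-one.
- **(H2)** For nearby values, the cosine similarity of $v(z)$ and $v(z')$ is a decreasing function of the distance between $z$ and $z'$.

They deduce that representations form a manifold that reproduces the topology and the path lengths of the feature, and they test this on trained models. It remains to explain why training should produce (H1) and (H2).

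The question matters because interpretability methods read the structure of a concept from this geometry. It is delicate because the architecture does not impose continuity: an embedding table can store any function of the token. The loss is also non-convex, so training could separate neighboring tokens or merge distant ones. Since a vocabulary is finite, a meaningful answer must consist of estimates that remain valid when the feature is sampled by more and more tokens.

**Contributions.** We first study a finite training time, with embeddings initialized at any scale up to order one (Section 4.1). At every layer, inner products between distinct rare tokens are approximated by a deterministic kernel, whose feature map is Lipschitz in the distribution of contexts. No symmetry is assumed.

We then study a vanishing initialization, for which learning starts only after a diverging time (Section 4.2). The representations themselves are then Lipschitz in the distribution of contexts. For a shift-invariant language whose leading bigram mode is the first harmonic of the feature, we prove (H1) and (H2) for the embeddings at every fixed time after learning starts.

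The arguments rest on a width-independent stability estimate for transformer training, which we use both forward and backward in time.

## 2 Related work

**Geometry of word embeddings.** Levy and Goldberg (2014) relate word2vec to the factorization of a co-occurrence matrix. Saxe et al. (2019) obtain Fourier representations of ring-structured data in linear networks. Closest to our question, Karkada et al. (2026) derive circles and other manifolds from translation symmetry of co-occurrence statistics in spectral word embedding models, and observe them in large language models. In our setting, spectral analysis describes only the onset of learning. Our results continue to hold once attention, perceptrons and higher-order statistics enter the dynamics.

**Nonlinear models.** Li et al. (2023) study topic structure in one-layer transformers. Laurent et al. (2024) prove that interchangeable words share an embedding at the optimum of simple networks. Morwani et al. (2024) find Fourier features in maximum-margin one-hidden-layer networks for group operations. Musat et al. (2026) use token symmetries to constrain transformer training on inductive reasoning tasks. We know of no earlier proof of (H1) or (H2) for the training of a deep transformer. The "kernel plus noise" structure of Theorem 2 resembles the statistical model postulated by Whiteley et al. (2022).

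**Implicit regularization.** Marion et al. (2024, Appendices A.1 and A.2) show that successive layers of a residual network stay close during training. They apply Grönwall's inequality to the difference of two layers, and handle an infinite horizon through an integrable coefficient. We use their technique for pairs of tokens. Limits of trajectories leaving a saddle under vanishing initialization appear in Li et al. (2021) for matrix factorization, and our construction of the limit is the classical Lyapunov–Perron method. That wide networks inherit symmetries of the data is known for two-layer mean-field models (Hajjar and Chizat, 2023).

## 3 Definitions and notation

We write $|\cdot|$ for Euclidean and Frobenius norms.

**Language.** The vocabulary $\mathcal V$ has $V\ge2$ tokens. A language is the law of a window $(x_0,\dots,x_n)\in\mathcal V^{n+1}$, whose last token is to be predicted. Each $x_i$ has the same law $(f_a)_{a\in\mathcal V}$, with $f_a>0$, and
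$$\mathbb P(x_i=a,\ x_j=b)\le Bf_af_b\qquad(i\ne j).\tag{1}$$

A *context* $c=(j,(x_i)_{i\neq j})$ is a window with one blank position. Let $P_a$ be its law when $j$ is uniform and the window is conditioned on $x_j=a$. The *distributional distance* between two tokens is $d(a,b)=\|P_a-P_b\|_1$. The *bigram profile* of $a$ is
$$\nu_a(b)=\big[\mathbb P(x_{n-1}=a,x_n=b)+\mathbb P(x_{n-1}=b,x_n=a)\big]/f_a .$$

**Transformer.** Token $a$ has an embedding $e_a\in\mathbb R^D$. We use the normalization $\eta(x)=x/\sqrt{1+|x|^2}$. The hidden states start from $h_i^0=e_{x_i}$, $i<n$, and pass through $L$ residual blocks. With $u_i=\eta(h_i^l)$, each block is either a perceptron,
$$h_i^{l+1}=h_i^l+\frac1{\sqrt m}W'\sigma\big(\sqrt m\,Wu_i\big),\qquad W\in\mathbb R^{m\times D},\ W'\in\mathbb R^{D\times m},$$
or a causal attention block with relative position biases,
$$h_i^{l+1}=h_i^l+\sum_{\text{heads}}W_O\sum_{j\le i}\operatorname{softmax}_j\big(\langle W_Qu_i,W_Ku_j\rangle+b_{i-j}\big)W_Vu_j .$$
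Each block and each head has its own weights. The activation $\sigma$ is $\mathcal C^2$, satisfies $\sigma(0)=0$, and is bounded together with its first two derivatives.

Input and output embeddings are tied. For some $\beta>0$, the predicted probability of $b$ is proportional to $f_b\exp F(e_{x_{<n}},e_b)$, where
$$F(e_{x_{<n}},e)=\beta\,\langle\eta(h^L_{n-1}),\eta(e)\rangle .$$
Up to an additive constant, the cross-entropy is
$$\mathcal L=\mathbb E\big[-F(e_{x_{<n}},e_{x_n})+\log Z\big],\qquad Z=\sum_bf_b\exp F(e_{x_{<n}},e_b).$$

**Initialization.** We set $e_a(0)=\varepsilon\xi_a$, where $0<\varepsilon\le1$ and the $\xi_a\sim\mathcal N(0,I/D)$ are independent. The output matrices $W'$ and $W_O$ start at zero. The other matrices start from arbitrary fixed values of operator norm at most $M$.

This covers a typical $W$ with independent $\mathcal N(0,1/m)$ entries when $D\le m$. Inputs of norm of order one then produce preactivations of order one, as in the maximal update parameterization (Yang and Hu, 2021).

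**Training algorithm.** Let $\theta$ be the displacement of all block weights from their initial values. The parameters follow
$$\dot e_a=-\frac1{f_a}\nabla_{e_a}\mathcal L,\qquad\dot\theta=-\nabla_\theta\mathcal L.\tag{2}$$
The factor $1/f_a$ makes rare and frequent tokens learn on the same time scale.

**Proposition 1.** *The flow (2) has a unique solution on $[0,\infty)$.*

**Representations.** Fix a layer $l$ and a prompt of length $i<n$, possibly empty. The representation of $a$ is $R_a=\eta(h_i^l)$, computed with $a$ placed after the prompt. For $l=0$, this is the normalized embedding $\eta(e_a)$.

**Constants.** The positive constants $c,C$ may depend on $n$, $L$, the number of heads, $\sigma$, $\beta$, $B$, $M$ and a horizon $T$. In Section 4.2 they may also depend on $\gamma$ and $k$, defined there. They never depend on $V$, $D$, $m$ or $\varepsilon$.

## 4 Geometry of trained representations

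### 4.1 Arbitrary languages and finite training time

When $\varepsilon$ is of order one, even exact synonyms start with nearly orthogonal embeddings. One cannot expect $R_a$ itself to be a continuous function of $P_a$. The next result shows that the discontinuous part is almost invisible in inner products between distinct rare tokens.

**Theorem 2.** *For every $t\in[0,T]$, there is a deterministic map $\varphi_t$ from $\mathcal V$ to a Hilbert space with the following properties.*

*(i) For all $a,b$, one has $\|\varphi_t(a)-\varphi_t(b)\|\le C\,d(a,b)$.*

*(ii) With probability at least $1-\delta$, for all $a\neq b$ outside the prompt,*
$$\big|\langle R_a(t),R_b(t)\rangle-\langle\varphi_t(a),\varphi_t(b)\rangle\big|\le C\varepsilon\Big(\sqrt{\tfrac{\log(V/\delta)}D}+f_a+f_b\Big).$$

*(iii) If $t\le1$ and $D\ge\log V$, then*
$$\|\varphi_t(a)-\varphi_t(b)\|\ge\varepsilon t\,\big(\beta|\nu_a-\nu_b|-C(\varepsilon+t)\,d(a,b)\big).$$

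Suppose that a family of rare tokens samples a feature, and that their context laws are Lipschitz in the feature value. By (i) and (ii), their off-diagonal Gram matrix is close to that of a Lipschitz image of the feature space.

Suppose also that $|\nu_a-\nu_b|$ is bounded below by a multiple of the feature distance. This is the situation in which a few frequent neighboring words reveal the feature. By (iii), the image is then bi-Lipschitz for fixed $\varepsilon,t>0$ below a threshold independent of $V$ and $D$.

### 4.2 Emergence of manifolds from a small initialization

If there are no such frequent words, the structure has to grow out of the initial noise. This takes a diverging time, to which Theorem 2 does not apply. Near the origin, the embeddings are driven by the operator
$$(Su)_a=\beta\sum_b(\nu_a(b)-2f_b)u_b,$$
which is self-adjoint on $L^2(f)$. Assume that its largest eigenvalue $\gamma$ is positive. Let the coordinates of $\psi:\mathcal V\to\mathbb R^r$ be an orthonormal basis of the corresponding eigenspace, and set
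$$s^2=\sum_af_a^2|\psi(a)|^2,\qquad A=\frac1s\sum_af_a\,\xi_a\psi(a)^\top,\qquad t_\varepsilon=\frac1\gamma\log\frac1{\varepsilon s}.$$
The event $\Omega=\{|A|\le2\}$ has probability at least $1-e^{-D/2}$.

**Theorem 3.** *On $\Omega$, the parameters at time $t_\varepsilon+\tau$ converge as $\varepsilon\to0$, uniformly over $\tau\in[-T,T]$. For each such $\tau$, the limiting representations satisfy the following.*

*(i) On $\Omega$, one has $|R_a-R_b|\le C\,d(a,b)$ for all $a,b$.*

*(ii) There is a deterministic positive semidefinite kernel $K_\tau$ such that, with probability at least $1-\delta-e^{-D/2}$,*
$$\max_{a,b}\big|\langle R_a,R_b\rangle-K_\tau(a,b)\big|\le C\sqrt{\tfrac{\log(V/\delta)}D}.$$

We now consider periodic features. Let $\mathbb T_N=(\frac{2\pi}N\mathbb Z/2\pi\mathbb Z)^k$, $N\ge3$, be a grid on the flat torus, and let $|g|$ be the distance from $g$ to $0$.

**Definition 1.** A language has a *dominant periodic feature* if its vocabulary consists of $\mathbb T_N$ and any number of *neutral* tokens, and:

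1. its law is invariant under the shifts $a\mapsto a+g$ of $\mathbb T_N$, with neutral tokens held fixed;
2. the top eigenspace of $S$ is spanned by $a\mapsto\cos a_i$ and $a\mapsto\sin a_i$, $i\le k$, extended by zero to neutral tokens, and $\gamma>0$.

For an example with $k=1$, draw a uniform latent date, and draw the tokens independently around it from a profile bounded by $B/N$. The definition holds whenever the first Fourier coefficient of the profile strictly dominates those of higher order in modulus. In general, statistics beyond bigrams are restricted only by (1) and by shift invariance.

**Theorem 4.** *Assume that the language has a dominant periodic feature and that the prompt is neutral. For every $\tau\in[-T,T]$, the limit of Theorem 3 has the following properties, for $a,b\in\mathbb T_N$.*

*(i) At every layer, $|R_a-R_b|\le C|a-b|$ on $\Omega$, and $K_\tau(a,b)$ depends only on $a-b$.*

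*(ii) There is a deterministic even function $\Gamma_\tau$ on $\mathbb T_N$ with*
$$c|g|^2\le1-\Gamma_\tau(g)\le C|g|^2\tag{3}$$
*such that, with probability at least $1-\delta-e^{-D/2}$,*
$$\max_{a,b}\big|\cos(e_a,e_b)-\Gamma_\tau(a-b)\big|\le C\sqrt{\tfrac{\log(V/\delta)}D}.$$

The main point is the lower bound in (3), which says that training does not glue distinct feature values together. Shifting all tokens by $g$ transforms a solution of (2) into another solution. The two solutions leave the origin at a distance proportional to $|g|$, and Grönwall's inequality run backward keeps them apart. This bounds the average of $|e_{a+g}-e_a|^2$ from below. Symmetry and Gaussian concentration then transfer the bound to each pair.

**Corollary 5.** *Take $k=1$ and fix $\tau$. Let $N\to\infty$ and $D/\log V\to\infty$, keeping fixed the quantities on which constants depend. Every such sequence has a subsequence along which*
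$$\max_{a,b\in\mathbb T_N}\big|\cos(e_a,e_b)-\langle v(a),v(b)\rangle\big|\to0\quad\text{in probability}.$$
*Here $v$ is a one-to-one $\mathcal C^1$ map from the circle to the unit sphere of a Hilbert space, with constant nonzero speed. Moreover, $\langle v(z),v(z')\rangle$ is a function of $|z-z'|$ that is strictly decreasing near zero.*

Thus every limiting geometry satisfies (H1) and (H2), and lengths along it are proportional to lengths in the feature space.

### 4.3 Generalizations to other architectures and limitations

The blocks enter the proofs only through Lemma 6 and Lemma 7(i). They can be replaced by any others that satisfy these estimates. For example, rotary position encodings only insert fixed orthogonal matrices in the attention scores.

Our results concern population gradient flow, and the constants deteriorate with $T$. We make no claim about $T\to\infty$ at fixed width. Continuity is proved for all layers and all languages satisfying (1). Injectivity at arbitrary fixed times is proved only for the embedding layer, under Definition 1.

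## 5 Conclusion

Gradient flow transfers the regularity of language statistics to the representations of a deep transformer, although the initial embeddings have none. For a dominant periodic feature, it also preserves the topology and the metric of the feature beyond the linear phase of learning. A natural next problem is to treat features that emerge late, after the network has fitted stronger statistics.

# Appendix

**Organization of the Appendix.** Appendix A establishes deterministic estimates on the network and on its training. Appendix B combines them with Gaussian concentration to prove the theorems.

## A Some results on the training dynamics

Write $E=(e_a)_a$ and $y=(E,\theta)$. For $p\in\{1,2,\infty\}$, let $\|y\|_p=\|E\|_{L^p(f)}+|\theta|$. These norms increase with $p$.

Let $[\theta]$ be the larger of $|\theta|$ and $\sqrt m$ times the maximal norm of a column of any matrix $W'$. This is a norm, so $\Theta_\Lambda=\{[\theta]\le\Lambda\}$ is convex. Constants in Lemmas 6 and 7 may depend on $\Lambda$.

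### A.1 The network is smooth uniformly in the width

**Lemma 6.** *The first derivatives of each block and of each $h_i^l$, with respect to their inputs and $\theta$, are bounded in terms of $|\theta|$. Their second derivatives are bounded by $C$ for $\theta\in\Theta_\Lambda$. At the origin, $h_i^l$ vanishes, and its differential is the projection on the $i$-th input embedding.*

*Proof.* The map $\eta$ takes values in the unit ball, has derivatives of order one and two bounded independently of $D$, and has differential $I$ at $0$. By the chain rule, it suffices to bound the derivatives of a residual branch for inputs $|u_i|\le1$.

All weight matrices have operator norm at most $M+|\theta|$. An attention branch is a composition of bounded multilinear maps and of softmax functions of at most $n$ variables, so the bounds hold for it.

For a perceptron, move $(u,W,W')$ along a line at unit speed, and let $z=\sqrt m\,Wu$. Then $|\dot z|+|\ddot z|\le C\sqrt m$, and $|\sigma(z)|\le C\sqrt m$. With entrywise products, the first two derivatives of the branch are
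$$m^{-1/2}\big[\dot W'\sigma(z)+W'(\sigma'(z)\dot z)\big]$$
and
$$m^{-1/2}\big[2\dot W'(\sigma'(z)\dot z)+W'(\sigma'(z)\ddot z)+W'(\sigma''(z)\dot z^2)\big].$$
Every term except the last is bounded in terms of $|\theta|$. The columns of $W'$ have norm at most $\Lambda/\sqrt m$, so the last term is at most $\Lambda\|\sigma''\|_\infty|\dot z|^2/m\le C$.

Finally, each branch is a sum of products of an output matrix and a vector, both of which vanish at the origin. Its value and differential there are zero. ∎

### A.2 All tokens obey the same equation

Let $\ell=-F+\log Z$, viewed as a function of the $n+1$ embeddings in the window, with the table in the sum defining $Z$ held fixed. Let $\partial_j$ denote the gradient in position $j$. For a context $c$ with blank position $j$, set
$$G(e,c;y)=-(n+1)\,\partial_j\ell\big|_{\,c\text{ filled with }e}-\mathbb E\Big[\frac{\exp F(e_{x_{<n}},e)}{Z}\,\partial_nF(e_{x_{<n}},e)\Big].$$
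The two terms account for occurrences of a token in the window and in the sum defining $Z$. Since $\mathbb P(x_j=a)=f_a$, the first equation of (2) is exactly
$$\dot e_a=\int G(e_a,c;y)\,P_a(dc).\tag{4}$$

With $\bar e=\sum_bf_be_b$, also define
$$G_0(c;E)=(n+1)\beta\big[\mathbf 1_{j=n-1}(e_{x_n}-\bar e)+\mathbf 1_{j=n}\,e_{x_{n-1}}\big]-\beta\bar e .$$
This expression does not involve $e$, and $\int G_0\,dP_a=(SE)_a$.

**Lemma 7.**

*(i) One has $[\nabla_\theta\mathcal L]\le C\min(1,\|E\|_\infty)$, where $C$ depends on $\theta$ only through a bound on $|\theta|$.*

*(ii) For $\theta,\theta'\in\Theta_\Lambda$, one has $|G(e,c;y)|\le C\min(1,|e|+\|y\|_\infty)$, and*
$$\int|G(e,c;y)-G(e',c;y')|\,P_a(dc)\le C\big(|e-e'|+\|y-y'\|_1\big),$$
$$|\nabla_\theta\mathcal L(y)-\nabla_\theta\mathcal L(y')|\le C\|y-y'\|_1 .$$

*(iii) The maps $G-G_0$ and $\nabla_\theta\mathcal L$ vanish at the origin. On the set $\{|e|+\|y\|_\infty\le\rho,\ \theta\in\Theta_\Lambda\}$, they are $C\rho$-Lipschitz for the norm $|e|+\|y\|_\infty$.*

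*Proof.* (i) The vector $\nabla_\theta\mathcal L$ is a difference of two averages of $\nabla_\theta F(\cdot,e_b)$. Let $p_i$ be the gradient of $F(\cdot,e_b)$ with respect to the output of a given block at position $i$. By Lemma 6, both $p_i$ and $\nabla_\theta F$ have norm at most $C|\eta(e_b)|$. The $j$-th column of $\nabla_{W'}F$ is $m^{-1/2}\sum_i\sigma(z_{ij})p_i$, where the $z_{ij}$ are the preactivations. Since $\sigma$ is bounded and $|\eta(e_b)|\le\min(1,\|E\|_\infty)$, the claim follows.

(ii) By Lemma 6, $F$ and its gradient are bounded and Lipschitz, and the gradient vanishes at the origin. Also $e^{-\beta}\le Z\le e^\beta$. Hence $G$ is bounded, vanishes at the origin, and varies by at most
$$C\Big(|e-e'|+\sum_{i\ne j}|e_{x_i}-e'_{x_i}|+\|y-y'\|_1\Big).$$
By (1), the middle sum has $P_a$-expectation at most $nB\|y-y'\|_1$. The same reasoning applies to $\nabla_\theta\mathcal L$.

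(iii) Write $F=\beta\langle H,U\rangle$, with $H=\eta(h^L_{n-1})$ and $U=\eta(e)$. For a direction $w$,
$$F''[w,w]=\beta\big(2\langle H'w,U'w\rangle+\langle H''[w,w],U\rangle+\langle H,U''[w,w]\rangle\big).$$
The maps $H$ and $U$ vanish at the origin and have bounded first and second derivatives. Thus $F''$ differs by $O(\rho)$ from its value at the origin. By Lemma 6, this value is the Hessian of $\beta\langle e_{x_{n-1}},e\rangle$.

The softmax ratios $(\exp F)/Z$ are bounded, Lipschitz, and equal to $1$ at the origin. Replacing them by $1$, and $F$ by $\beta\langle e_{x_{n-1}},e\rangle$, therefore changes $G$ and $\nabla_\theta\mathcal L$ by $C\rho$-Lipschitz maps that vanish at the origin. These replacements give $G_0$ and $0$, respectively. ∎

### A.3 Forward and backward stability

**Lemma 8.** *Solutions of (2) exist for all forward times and are unique. If $\theta(t_0)\in\Theta_1$, then $\theta(t)\in\Theta_\Lambda$ on $[t_0,t_0+T]$, for a constant $\Lambda$. Any two such solutions satisfy, on this interval and for $p\in\{1,2,\infty\}$,*
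$$c\,\|y(t_0)-y'(t_0)\|_p\le\|y(t)-y'(t)\|_p\le C\,\|y(t_0)-y'(t_0)\|_p .$$

*Proof.* The vector field is locally Lipschitz. We have $|\mathcal L|\le2\beta$ and $d\mathcal L/dt\le-|\dot\theta|^2$. The Cauchy–Schwarz inequality gives
$$|\theta(t)-\theta(t_0)|\le\sqrt{4\beta T}.$$
Lemma 7(i) then bounds $[\dot\theta]$, hence $[\theta]$, and Lemma 7(ii) bounds $|\dot e_a|$. There is therefore no blow-up.

By (4) and Lemma 7(ii), the vector field is $C$-Lipschitz for each norm $\|\cdot\|_p$ when $\theta\in\Theta_\Lambda$. Apply Grönwall's inequality in both time directions. ∎

This also proves Proposition 1.

### A.4 Trajectories leaving the origin

**Proposition 9.** *For each $A\in\mathbb R^{D\times r}$ with $|A|\le2$, there is a solution $Y(\tau;A)$ of (2) on $(-\infty,T]$, with $\theta$-component in $\Theta_\Lambda$ for a constant $\Lambda$, such that the following hold.*

*(i) $\|Y(\tau;A)\|_\infty\le Ce^{3\gamma\tau/4}$.*

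*(ii) For $\tau\in[-T,T]$,*
$$c|A-A'|\le\|Y(\tau;A)-Y(\tau;A')\|_2\le\|Y(\tau;A)-Y(\tau;A')\|_\infty\le C|A-A'|.$$

*(iii) On $\Omega$, with $A$ as in Section 4.2, one has $y(t_\varepsilon+\tau)\to Y(\tau;A)$ uniformly on $[-T,T]$ as $\varepsilon\to0$.*

*Proof.* **Linear part.** By (1), the kernel of $S$ with respect to $f$ is bounded by $2\beta B$. Bessel's inequality gives $|\psi(a)|\le2\beta B/\gamma$. Moreover, $S$ maps $L^2(f)$ to $L^\infty$ with norm at most $2\beta B$, also for vector-valued functions. From $e^{tS}=I+\int_0^tSe^{uS}du$, we get
$$\|e^{tS}\|_{\infty\to\infty}\le Ce^{\gamma t}\qquad(t\ge0).$$
Extend $S$ by zero on $\theta$, and write (2) as $\dot y=Sy+Q(y)$. By Lemma 7(iii), $Q(0)=0$ and, for $\theta,\theta'\in\Theta_1$,
$$\|Q(y)-Q(y')\|_\infty\le C(\|y\|_\infty+\|y'\|_\infty)\|y-y'\|_\infty .$$

**Fixed point.** Let $\tau_0\le-T$, to be chosen. For measurable paths on $(-\infty,\tau_0]$, put
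$$|y|_*=\sup_\tau e^{-3\gamma\tau/4}\|y(\tau)\|_\infty,\qquad\mathcal I(y)(\tau)=\int_{-\infty}^\tau e^{(\tau-u)S}Q(y(u))\,du .$$
Let $\kappa=1+4\beta B/\gamma$. Let $\mathcal B$ be the complete set of paths with $|y|_*\le2\kappa$ and $\theta(\tau)\in\Theta_1$. For $y,y'\in\mathcal B$,
$$\|\mathcal I(y)(\tau)-\mathcal I(y')(\tau)\|_\infty\le C|y-y'|_*\int_{-\infty}^\tau e^{\gamma(\tau-u)}e^{3\gamma u/2}du\le Ce^{3\gamma\tau/2}|y-y'|_*.\tag{5}$$
By Lemma 7(i), the $\theta$-component of $\mathcal I(y)$ has norm $[\cdot]$ at most $Ce^{3\gamma\tau_0/4}$.

Take for $\tau_0$ a sufficiently negative constant. For every path $z$ with zero $\theta$-component and $|z|_*\le\kappa$, the map $y\mapsto z+\mathcal I(y)$ then sends $\mathcal B$ into itself and is a $\frac12$-contraction. Its fixed point $y_z$ satisfies
$$|y_z-y_{z'}|_*\le2|z-z'|_*.\tag{6}$$

Let $Y(\cdot;A)$ be the fixed point for $z_A(\tau)=(e^{\gamma\tau}A\psi,0)$. It solves (2). Extend it to time $T$ by Lemma 8. Statement (i) follows, since Lemma 8 also compares it with the zero solution.

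**Dependence on $A$.** We have $|z_A-z_{A'}|_*\le Ce^{\gamma\tau_0/4}|A-A'|$. By (5) and (6),
$$\big\|Y(\tau_0;A)-Y(\tau_0;A')-e^{\gamma\tau_0}((A-A')\psi,0)\big\|_\infty\le Ce^{7\gamma\tau_0/4}|A-A'|,$$
where $C$ does not depend on $\tau_0$. By orthonormality, $\|(A-A')\psi\|_{L^2(f)}=|A-A'|$. For $\tau_0$ sufficiently negative, this proves (ii) at time $\tau_0$. Lemma 8 propagates it to $[\tau_0,T]$.

**Vanishing initialization.** Let $z^\varepsilon(\tau)=(\varepsilon e^{(t_\varepsilon+\tau)S}\xi,0)$ for $\tau\ge-t_\varepsilon$, and $z^\varepsilon(\tau)=0$ before. Pick $\gamma'\in[3\gamma/4,\gamma)$ above all other eigenvalues of $S$.

For $\tau\ge-t_\varepsilon$, the component of $z^\varepsilon$ in the top eigenspace is exactly $z_A$. The remainder has norm at most $C'\varepsilon^{1-\gamma'/\gamma}e^{\gamma'\tau}$, where $C'$ may depend on the language and on $\xi$, but not on $\varepsilon$. For $\tau<-t_\varepsilon$, we have $e^{-3\gamma\tau/4}\|z_A(\tau)\|_\infty\le\kappa e^{-\gamma t_\varepsilon/4}$. Thus $|z^\varepsilon-z_A|_*\to0$, and in particular $|z^\varepsilon|_*\le\kappa$ for small $\varepsilon$.

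The fixed point $y_{z^\varepsilon}$ vanishes before $-t_\varepsilon$, because its Picard iterates started from zero do. Afterward it solves (2) from $(\varepsilon\xi,0)$, so it equals $y(t_\varepsilon+\cdot)$. Statement (iii) follows from (6) and Lemma 8. ∎

## B Proofs of the main results

We use Gaussian concentration in the following form (Boucheron et al., 2013, Theorem 5.6). If $\Phi$ is a $\lambda$-Lipschitz function of independent $\mathcal N(0,1/D)$ variables, then
$$\mathbb P(\Phi-\mathbb E\Phi\ge u)\le\exp\big(-Du^2/(2\lambda^2)\big).\tag{7}$$

Write $R_a=\mathcal R(e_a;y)$. By Lemma 6, $|\mathcal R|\le1$, and $\mathcal R$ is Lipschitz in $e$, in the prompt embeddings and in $\theta\in\Theta_\Lambda$. Moreover,
$$\partial_e\mathcal R=I+O(|e|+\|y\|_\infty).\tag{8}$$

### B.1 Proof of Theorem 2

Let $y(t;\xi)$ be the training trajectory. For $\zeta\in\mathbb R^D$, introduce an auxiliary embedding that follows training without influencing it:
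$$\dot u_a=\int G\big(u_a,c;y(t;\xi)\big)P_a(dc),\qquad u_a(0)=\varepsilon\zeta .$$
Set $r_a(\zeta,\xi)=\mathcal R(u_a(t);y(t;\xi))$. By (4) and uniqueness, $R_a(t)=r_a(\xi_a,\xi)$. With $\zeta\sim\mathcal N(0,I/D)$, define
$$\varphi_t(a)=\mathbb E_\zeta\,r_a(\zeta,\cdot),$$
an element of the Hilbert space of square-integrable $\mathbb R^D$-valued functions of $\xi$.

**Statement (i).** Start $u_a$ and $u_b$ from the same point, and let $\Delta=u_a-u_b$. Then
$$\dot\Delta=\int\big[G(u_a,c;y)-G(u_b,c;y)\big]P_a(dc)+\int G(u_b,c;y)\,(P_a-P_b)(dc).\tag{9}$$
Lemma 7(ii) gives $|\dot\Delta|\le C|\Delta|+C\,d(a,b)$. Grönwall's inequality yields $|r_a-r_b|\le C\,d(a,b)$ for all $(\zeta,\xi)$, which proves (i).

**Statement (ii).** Obtain $\tilde\xi$ from $\xi$ by resampling $\xi_a$ and $\xi_b$. Lemma 8 with $p=1$ gives
$$\sup_{t\le T}\|y(t;\xi)-y(t;\tilde\xi)\|_1\le C\varepsilon\big(f_a|\xi_a-\tilde\xi_a|+f_b|\xi_b-\tilde\xi_b|\big).$$
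The initial values of the prompt embeddings are unchanged, as are those of the auxiliary embeddings for fixed $\zeta$. By Lemma 7(ii) and Grönwall's inequality, these embeddings change by at most a constant times the right-hand side. The same is then true of $r_a$ and $r_b$. Therefore
$$\big|\mathbb E\langle R_a,R_b\rangle-\mathbb E\langle r_a(\xi_a,\tilde\xi),r_b(\xi_b,\tilde\xi)\rangle\big|\le C\varepsilon(f_a+f_b).$$
The variables $\xi_a$, $\xi_b$ and $\tilde\xi$ are independent, so the second expectation equals $\langle\varphi_t(a),\varphi_t(b)\rangle$.

By Lemma 8 with $p=\infty$, the function $\xi\mapsto\langle R_a,R_b\rangle$ is $C\varepsilon$-Lipschitz. Inequality (7) and a union bound over pairs prove (ii).

**Statement (iii).** Let $X=1+|\zeta|+\max_a|\xi_a|$, and abbreviate $d=d(a,b)$. Since $D\ge\log V$, inequality (7) gives $\mathbb EX^4\le C$.

The vector fields are Lipschitz and vanish at the origin. On $[0,1]$, the quantities $\|y\|_\infty$, $\|\dot y\|_\infty$, $|u_a|$ and $|u_b|$ are thus at most $C\varepsilon X$. By (9), $|\Delta(t)|\le C\varepsilon Xtd$. By Lemma 7(iii),
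$$G(u_b,c;y(t))=G_0(c;\varepsilon\xi)+O(\varepsilon^2X^2+\varepsilon Xt).$$
Insert these estimates into (9), integrate, and apply (8). This gives
$$r_a-r_b=\varepsilon t\beta\sum_{a'}\big(\nu_a(a')-\nu_b(a')\big)\xi_{a'}+O\big(\varepsilon t(\varepsilon+t)X^2d\big).$$
The sum does not depend on $\zeta$, and its mean squared norm is $|\nu_a-\nu_b|^2$. Average over $\zeta$ and apply the triangle inequality in $L^2$. ∎

### B.2 Proof of Theorem 3

The matrix $(f_a\psi_i(a)/s)_{a,i}$ has Frobenius norm one. Hence $\xi\mapsto A$ is $1$-Lipschitz and $\mathbb E|A|^2=1$. Inequality (7) gives $\mathbb P(\Omega)\ge1-e^{-D/2}$. The convergence is Proposition 9(iii).

**Statement (i).** Apply (9) to $\Delta=e_a-e_b$ along $Y$. Because $G_0$ does not depend on $e$, Lemma 7(ii) and (iii) give
$$|\dot\Delta|\le C\|Y\|_\infty\big(|\Delta|+d(a,b)\big).$$
By Proposition 9(i), $\Delta(-\infty)=0$ and $\int_{-\infty}^T\|Y\|_\infty\,d\tau\le C$. Grönwall's inequality gives $|\Delta|\le C\,d(a,b)$, and $\mathcal R$ is Lipschitz.

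**Statement (ii).** Let $\bar A$ be the projection of $A$ onto the ball of radius $2$. Let $R_a(\bar A)$ be the representation computed from $Y(\tau;\bar A)$, and define
$$K_\tau(a,b)=\mathbb E\langle R_a(\bar A),R_b(\bar A)\rangle .$$
This kernel is positive semidefinite. By Proposition 9(ii), the inner product is a $C$-Lipschitz function of $\xi$. Apply (7) and a union bound, and note that $\bar A=A$ on $\Omega$. ∎

### B.3 Proof of Theorem 4

The frequencies are constant on $\mathbb T_N$. We may therefore take $\psi(a)$ to be a fixed multiple of $(\cos a_i,\sin a_i)_{i\le k}$, and the entries of $A$ are then i.i.d. centered Gaussians.

We have $\psi(a+g)=O_g\psi(a)$, where $O_g$ consists of $k$ plane rotations of angles $g_1,\dots,g_k$. In particular, $\bar AO_g$ and $\bar A$ have the same law. If $A^{(i)}$ denotes the $i$-th pair of columns of $A$, then
$$|AO_g-A|^2=\sum_{i=1}^k4\sin^2(g_i/2)\,|A^{(i)}|^2.\tag{10}$$

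Let $\mathcal T_g$ replace $e_a$ by $e_{a+g}$, leaving $\theta$ and the neutral embeddings unchanged. Since the language is invariant, $\mathcal T_g$ preserves our norms and commutes with $S$ and $Q$. Also $\mathcal T_gz_A=z_{AO_g}$. Uniqueness of the fixed point in Proposition 9 gives
$$\mathcal T_gY(\tau;A)=Y(\tau;AO_g).\tag{11}$$

**Statement (i).** The prompt is neutral, so (11) implies $R_{a+g}(\bar A)=R_a(\bar AO_g)$. Hence $K_\tau(a+g,b+g)=K_\tau(a,b)$. By (10), (11) and Proposition 9(ii),
$$|R_{a+g}(\bar A)-R_a(\bar A)|\le C|\bar AO_g-\bar A|\le C|g|.\tag{12}$$

**Statement (ii).** Take $l=0$, so that $R_a=\eta(e_a)$. The embeddings stay in a ball of constant radius $\rho$, by Proposition 9(i). On this ball, the Jacobian of $\eta$ is symmetric and at least $(1+\rho^2)^{-3/2}I$. Thus $|R_a-R_b|\ge c|e_a-e_b|$.

Let
$$q(g)=2K_\tau(0,0)-2K_\tau(0,g).$$
By (i), $q(g)=\mathbb E|R_{a+g}(\bar A)-R_a(\bar A)|^2$ for every $a\in\mathbb T_N$. The solutions $\mathcal T_gY$ and $Y$ differ only in the embeddings of $\mathbb T_N$. Using (11) and the lower bound of Proposition 9(ii), we obtain
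$$q(g)\ge\sum_{a\in\mathbb T_N}f_a\,q(g)\ge c\,\mathbb E\|\mathcal T_gY(\tau;\bar A)-Y(\tau;\bar A)\|_2^2\ge c\,\mathbb E|\bar AO_g-\bar A|^2 .$$

Since $\mathbb E|A|^2=1$ and $\mathbb E|A|^4\le3$, the Paley–Zygmund inequality gives $\mathbb E|\bar A|^2\ge c$. By exchangeability, $\mathbb E|\bar A^{(i)}|^2=\mathbb E|\bar A|^2/k$. Together with (10) and (12), this proves
$$c|g|^2\le q(g)\le C|g|^2 .$$

Some $g\in\mathbb T_N$ has $|g|\ge2\pi/3$, and $q(g)\le4K_\tau(0,0)$. Therefore $c\le K_\tau(0,0)\le1$. The function
$$\Gamma_\tau(g)=K_\tau(0,g)/K_\tau(0,0)$$
is even and satisfies (3).

Finally, $\cos(e_a,e_b)=\langle R_a,R_b\rangle/(|R_a||R_b|)$. If the error in Theorem 3(ii) is at most $K_\tau(0,0)/2$, the claimed estimate follows by division. Otherwise, it holds trivially after enlarging $C$, with cosines of zero vectors set to $0$. ∎

### B.4 Proof of Corollary 5

The matrix $(\Gamma_\tau(a-b))_{a,b}$ is symmetric, circulant and positive semidefinite. Hence, on the grid,
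$$\Gamma_\tau(g)=\sum_{0\le j\le N/2}w_j^N\cos(jg),\qquad w_j^N\ge0,\quad\sum_jw_j^N=1 .$$
Apply (3) at $g=2\pi/N$, and use $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$. This gives $\sum_jj^2w_j^N\le C$.

A diagonal extraction and this tail bound give a subsequence along which $w^N\to w$ in $\ell^1$, with $\sum_jj^2w_j\le C$. The cosine series converge uniformly to $\Gamma(z)=\sum_jw_j\cos(jz)$. Since the grids become dense, $\Gamma$ satisfies (3) on the whole circle.

Set
$$v(z)=\big(\sqrt{w_j}\cos jz,\ \sqrt{w_j}\sin jz\big)_{j\ge0}\in\ell^2 .$$
Then $\langle v(z),v(z')\rangle=\Gamma(z-z')$. The lower bound in (3) shows that $v$ is one-to-one, and thus that $\sum_jj^2w_j>0$.

Since this sum is finite, $v$ is $\mathcal C^1$, with constant squared speed $\sum_jj^2w_j$. For the same reason, $\Gamma$ is $\mathcal C^2$, with $\Gamma'(0)=0$ and $\Gamma''(0)=-\sum_jj^2w_j<0$. It is therefore strictly decreasing to the right of zero.

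Convergence in probability follows from Theorem 4(ii) with $\delta=1/V$. ∎
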